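# Compiling Away Saturated Path Constraints: Tight Exponents for Mandatory States and Precedence

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated Path-Constrained MDPs (SPC MDPs) are solved by compiling their $m$ constraints into an ordinary discounted MDP, at a stated cost of a factor $3^m$ in size. This paper determines how far that factor can be lowered by any linear program whose feasible region does not depend on the rewards. Let rewards lie in $[-1,1]$, fix the discount factor, and let $H$ be the effective horizon for accuracy $\epsilon$. For constraints on individual states, the three basic forms have different worst-case costs as $\min(m,H)\to\infty$. "Never enter $s$" costs nothing, "visit $s$" costs $2^{(1+o(1))\min(m,H)}$, and "visit $s$ before $s'$" costs $\binom{m}{\le H}^{1+o(1)}$. The lower bounds are unconditional and use instances of size polynomial in $m$. For the first two forms, we also give a planner whose running time is $2^{\min(m,H)}$ times a polynomial. Its exponent is optimal under the Strong Exponential Time Hypothesis.

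## Introduction

A common way to make a Markov Decision Process (MDP) respect a temporal requirement is to record the requirement's progress in the state. Sprauel, Kolobov, and Teichteil-Königsbuch (2014) take this route for SPC MDPs, which combine discounted rewards with path formulas that must hold with probability 0 or 1. Their Theorem 4 attaches a three-valued variable to each non-transient constraint. After pruning, value iteration runs on as many as $3^m|\mathcal S|$ states.

Since pruning discards violated constraints, the factor is really at most $2^m$. It is less clear whether a different encoding could do much better. The motivating constraints each mention only one or two states, and discounting hides whatever happens late. A solver could also use a linear program (LP) whose variables bear no resemblance to augmented states.

We settle the exponent of this overhead as a function of both the number of constraints and the accuracy. Our contributions are as follows:

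- We show that $m$ mandatory states, together with any forbidden states, can be handled with overhead $2^{\min(m,H+1)}$. For a fixed discount factor, this yields valid $\epsilon$-optimal policies in time polynomial in the input and $1/\epsilon$, however large $m$ is.
- We prove lower bounds with matching exponents for all reward-independent LPs, for mandatory states and for precedence. In particular, the base 2 cannot be lowered for either form, even when $1/\epsilon$ and $1/(1-\gamma)$ are polynomial in $m$.
- We use the same instances to show that no algorithm can lower this base unless the Strong Exponential Time Hypothesis (SETH) fails.

## Background

**SPC MDPs.** A *skeleton* $K=\langle\mathcal S,\mathcal A,\mathcal T,s_0,\gamma,\xi\rangle$ is a finite SPC MDP without its reward function. Each state has a nonempty action set, $0<\gamma<1$, and $|K|$ is the number of state-action pairs. Each constraint in $\xi$ has the form $fU^\infty_{=p}g$, where $f,g$ are predicates on states and $p\in\{0,1\}$. It requires the event "$g$ holds at some time, and $f$ holds at all earlier times" to have probability $p$.

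Policies may be randomized and history-dependent. A policy is *valid* if it meets all the constraints from $s_0$. Throughout, we assume that a valid policy exists. For a reward function $R$ with values in $[-1,1]$, let $V_R^\pi$ be the expected discounted reward of $\pi$ from $s_0$, and let $V_R^*$ be its supremum over valid policies.

**Atomic constraints.** We call three forms of constraint *atomic*:

- *Forbidden state:* $(true)U^\infty_{=0}\,s$.
- *Mandatory state:* $(true)U^\infty_{=1}\,s$.
- *Precedence:* $(\neg s)U^\infty_{=0}\,s'$ with $s\ne s'$, so that $s'$ may be entered only after $s$.

**Notation.** The *effective horizon* $H$ is the least positive integer with $\gamma^H/(1-\gamma)\le\epsilon$. Logarithms are binary, and $\binom m{\le H}=\sum_{i\le H}\binom mi$.

**Occupancy LPs.** The occupancy vector of a policy lists the expected discounted number of uses of each state-action pair. In an unconstrained MDP, these vectors are exactly the nonnegative solutions of the linear flow equations (Altman 1999). An MDP with $N$ state-action pairs is thus an LP with $N$ inequalities.

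## Compilations of SPC MDPs

Augmentation and pruning never look at the rewards. We keep that feature and allow any linear encoding, adapting the formulation complexity of Braun, Pokutta, and Zink (2015).

**Definition 1 (Compilation).** *An $\epsilon$-compilation of $K$ of size $N$ consists of a polyhedron $Q$ given by $N$ inequalities and any number of equations, a point $z_\pi\in Q$ for each valid policy $\pi$, and an affine function $w_R$ for each reward function $R$ with values in $[-1,1]$, such that*

$$|w_R(z_\pi)-V_R^\pi|\le\epsilon\qquad\text{and}\qquad \sup_{z\in Q}w_R(z)\le V_R^*+\epsilon .$$

The compiler may take unlimited time, and $w_R$ may depend on $R$ in any way.

When $w_R$ is linear in $R$, it suffices that the LP optimum be within $\epsilon$ of $V_R^*$ for every $R$. To see this, write $w_R(z)=\langle R,L(z)\rangle$ with $L$ affine. If a valid policy's occupancy vector had $\ell_1$-distance more than $\epsilon$ from the polyhedron $L(Q)$, a separating hyperplane would give an $R$ with $V_R^*>\sup_Q w_R+\epsilon$. So the points $z_\pi$ exist automatically.

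**Definition 2 (Price).** *Given $m,\gamma,\epsilon$, the price of a class of constraints is the supremum of $N_\epsilon(K)/|K|$ over skeletons with discount $\gamma$ and at most $m$ constraints, all from that class. Here $N_\epsilon(K)$ is the least size of an $\epsilon$-compilation of $K$.*

**Related work.** Randour, Raskin, and Sankur (2017) show that reaching several target *sets* almost surely is PSPACE-complete and can require exponential memory. For reward-free games, Fijalkow and Horn (2010) show that singleton targets are tractable because they can be ordered, an idea we borrow. Savas et al. (2021) treat discounted costs under one reachability constraint. Chatterjee et al. (2018) prove conditional quadratic lower bounds for reward-free problems with several targets. These results do not bound the size of arbitrary LPs.

Such bounds go back to Yannakakis (1991) and Fiorini et al. (2015). The closest one for mandatory visits is the $2^{\Omega(m)}$ bound for the $m$-city travelling salesman polytope (Rothvoss 2017), which does not identify the base. Kaibel and Weltge (2015) prove a $1.5^m$ bound for the correlation polytope. Kwan, Sauermann, and Zhao (2022) obtain nonnegative rank $2^{(1-o(1))m}$ for a $2^m\times2^m$ matrix. Their argument needs exact zeros, and their dimension bound is $2^{O(\sqrt m\log m)}$. We need a sharp exponent that survives additive error, on polynomial-size MDPs, at every ratio of $H$ to $m$.

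The following theorem is our main result.

**Theorem 1 (Prices of Atomic Constraints).** *Fix $\gamma\in(0,1)$, and let $\min(m,H)\to\infty$, with no assumption on the relative sizes of $m$ and $H$.*

1. *The price of forbidden states is at most $1$.*
2. *The price of mandatory states is $2^{(1+o(1))\min(m,H)}$.*
3. *The price of precedence constraints is $\binom m{\le H}^{1+o(1)}$. So is the price of all three atomic forms combined.*

## Example Scenario

Consider a drone flying among $m$ sites, with $m$ much larger than $H$. In one mission, every site must be inspected. In another, inspecting a site is optional but opens an associated air corridor. State augmentation stores the set of inspected sites in both cases. The missions nevertheless differ in two ways.

1) *Obligations can be queued.* In the first mission, the drone only has to avoid moves that cut it off from an outstanding site. The sites can be ordered so that keeping the first outstanding one reachable keeps them all reachable. Within $H$ steps, only the front of this queue matters.

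2) *Permissions can be checked at random.* In the second mission, any inspected site may matter at once. A maneuver that might drift into one of several corridors is allowed only if all of them are open. One action therefore tests several facts about the past.

The first observation gives our planner, and the second gives our hard instances. Proofs are collected after the Conclusion.

## Small Compilations

A constraint $fU^\infty_{=p}g$ is *open* after a history if $f\wedge\neg g$ has held throughout. Otherwise the truth of its path formula is already decided. A history is *clean* if every decided formula has the required truth value. Its *configuration* $(s,O)$ consists of its last state and its open constraints.

A configuration is *viable* if some policy started at $s$, called a *witness*, meets all constraints in $O$. An action is *safe* if each of its possible outcomes gives a clean history with a viable configuration.

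Write $s\preceq v$ if some policy started at $s$ almost surely visits $v$ and never enters a forbidden state. A visit at time 0 counts.

**Lemma 1 (Queue of Mandatory States).** *Suppose all constraints are mandatory or forbidden states. The mandatory states can be numbered $v_1,\dots,v_m$ so that $v_i\preceq v_j$ whenever $i\le j$. Under any such numbering, if $v_j$ is the first unvisited one, an action is safe exactly when all its possible successors $s'$ satisfy $s'\preceq v_j$.*

**Theorem 2 (Upper Bounds).** *Every skeleton with $m$ constraints has a $0$-compilation of size at most $2^m|K|$. For $\epsilon>0$, there is an $\epsilon$-compilation of size at most:*

1. *$|K|$, if all constraints are forbidden states;*
2. *$2^{\min(m,H+1)}|K|$, if the constraints are $m$ mandatory states and any number of forbidden states;*
3. *$\binom m{\le H}|K|$, if there are $m$ constraints, all atomic.*

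The $2^m$ bound is implicit in the original SPC algorithm. Part 3 bounds only the size of the compilation, since identifying the viable configurations may take longer. Part 2 leads to an efficient procedure.

**Algorithm 1: Planning with mandatory and forbidden states**

1. Compute $\preceq$ and sort the mandatory states as in Lemma 1.
2. Augment the state with one visit bit for each of the first $\min(m,H+1)$ of them.
3. Optimize the first $H$ steps by backward induction over safe actions.
4. From time $H$ on, visit the outstanding mandatory states in order, always avoiding forbidden states.

**Theorem 3 (Planning with Many Mandatory States).** *For $m$ mandatory states, any number of forbidden states, and rational input, Algorithm 1 returns a valid $2\epsilon$-optimal policy and an estimate within $\epsilon$ of $V_R^*$. Its running time is $2^{\min(m,H)}$ times a polynomial in $H$ and the input length.*

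For fixed $\gamma$, we have $2^H=O\big((1/\epsilon)^{1/\log(1/\gamma)}\big)$ as $\epsilon\to0$.

## Lower Bounds for SPC MDPs

Our instances make the agent commit to a large assignment and then audit a small random part of it.

Fix integers $d\ge q\ge2$ and $b>r\ge1$, and put $D=\binom br$ and $h=rd$. There are $bd$ *key* states, divided into $d$ blocks of size $b$. A *value* of a block is one of its $r$-subsets. An *assignment* $x=(x_1,\dots,x_d)$ gives each block a value, and so selects $h$ keys. Pătraşcu (2011) uses the same constant-weight encoding for partial match.

For every $q$-subset $e\subseteq[d]$ there is an *audit* state. Its actions, called *declarations*, are the tuples $u=(u_i)_{i\in e}$ of values for the blocks in $e$. A declaration draws one of its $qr$ keys uniformly at random. The rewards will encode arbitrary functions $\varphi_e(u)\in[0,1]$. Let $x_e=(x_i)_{i\in e}$ and

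$$\Phi(x)=\binom dq^{-1}\sum_e\varphi_e(x_e).$$

**The Precedence Skeleton.** In $K_{\rm pre}$, each key has an absorbing, zero-reward *door* and must precede that door. This makes $bd$ constraints. The actions are:

- At $s_0$ or a key, move to any key, with reward $-1$.
- At $s_0$ or a key, go to a uniformly random audit state, with reward $0$.
- At audit state $e$, declare $u$ and go to the door of the drawn key, with reward $-\varphi_e(u)$.

The policy $\pi_x$ visits the keys of $x$, goes to the audit, and declares $x_e$.

**The Mandatory-State Skeleton.** Mandatory states grant no permissions, so we reverse the encoding: the assignment is the set of keys left *unvisited*. The skeleton $K_{\rm man}$ has a checkpoint $c$ and an absorbing sink. All keys and $c$ are mandatory, which makes $bd+1$ constraints. The actions are:

- At $s_0$ or a key, move to any key, move to $c$, or quit to the sink.
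- At $c$, go to a uniformly random audit state.
- At audit state $e$, declare $u$ and go to the drawn key itself.

Quitting and staying in the sink have reward 0. Every other action has reward $-1/2$, and a declaration also pays the fee

$$\kappa\big(\gamma+(1-\gamma)\varphi_e(u)\big),\qquad \kappa=\gamma^h/(2h).$$

The policy $\pi_x$ visits the keys outside $x$, goes to $c$, declares $x_e$, visits the remaining keys, and quits. Discounting encourages the agent to postpone the fee, but postponing too long risks drawing a key it has already visited. The two effects balance when exactly $r$ keys remain in each block.

Both skeletons have size $O((bd)^2+(dD)^q)$, and neither depends on the functions $\varphi_e$.

**Lemma 2 (Audits Enforce a Single Assignment).** *In either skeleton, every $\pi_x$ is valid, and*

$$V_R^{\pi_x}=C-\lambda\Phi(x),\qquad V_R^*=C-\lambda\min_x\Phi(x).$$

*Here $C$ is an explicit constant independent of $x$ and the $\varphi_e$. For $K_{\rm pre}$, $\lambda=\gamma^{h+1}$. For $K_{\rm man}$, $\lambda=(1-\gamma)\gamma^{bd+2}/(2h)$.*

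**From Assignments to LP Size.** The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $x\in[D]^d$ and a tuple $y=(y_1,\dots,y_d)$ of subsets of $[D]$, call $i$ a *hit* if $x_i\in y_i$.

**Lemma 3 (Robust Rank Bound).** *Let $D\ge2$ and $0\le\eta\le1$. Suppose a nonnegative matrix $M(x,y)$ has entries in $[1,2]$ on pairs with no hit, and at most $\eta$ on pairs with exactly one hit. Its nonnegative rank is at least*

$$\frac14\left(\frac{D^{1-16\eta}}{52\log D}\right)^d .$$

This is a unique-intersection version of blocked lopsided disjointness (Pătraşcu 2011). Our proof follows the corruption and entropy methods of Razborov (1992), Braun et al. (2015), and Braverman and Moitra (2013), while keeping track of the leading constant in the exponent. Together, the two lemmas show that an LP needs almost as many inequalities as there are assignments.

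**Theorem 4 (Unconditional Lower Bounds).** *There is a function $\delta(\ell)=O(\log\log\ell/\log\ell)$ such that the following holds for all sufficiently large integers $\ell$, all $\gamma\in(0,1)$, and all*

$$0\le\epsilon\le(1-\gamma)\gamma^{\ell+1}/\ell^4.$$

1. *Some skeleton $K$ of size $\ell^{O(1)}$, constrained only by at most $\ell$ mandatory states, has $N_\epsilon(K)\ge2^{(1-\delta(\ell))\ell}\,|K|$.*
2. *For every $m\ge2\ell$, some skeleton $K$ of size $m^{O(1)}$, constrained only by at most $m$ precedence constraints, has $N_\epsilon(K)\ge\binom m{\le\ell}^{1-\delta(\ell)}|K|$.*

*All implied constants are absolute.*

For example, let $\gamma=1-1/m$ and $\epsilon=m^{-6}$. Taking $\ell=m$ in part 1 and $\ell=\lfloor m/2\rfloor$ in part 2 gives price $(2-o(1))^m$ for both forms.

Part 2 also holds for mandatory *sets* of states. In $K_{\rm pre}$, replace the constraint for key $j$ by the requirement to visit either key $j$ or a door other than its own. Each $\pi_x$ remains valid, and a valid policy still cannot enter a door before its key. The proof uses nothing else about the constraints. Thus the restriction to individual states in Theorem 2(2) is necessary.

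**Beyond Linear Programs.** SETH asserts that no $\delta>0$ allows $q$-SAT on $n$ variables to be solved in time $O(2^{(1-\delta)n})$ for every fixed $q$ (Impagliazzo and Paturi 2001).

**Theorem 5 (Conditional Time Bound).** *Assume SETH, and fix a rational $\gamma\in(0,1)$ and $\delta\in(0,1)$. No algorithm approximates $V_R^*$ within a given $\epsilon$ in time $2^{(1-\delta)\max(m,H)}$ times a polynomial in $H$ and the input length. This holds for mandatory states alone and for precedence constraints alone.*

Under SETH, then, Theorem 3 has the best possible exponent both in $m$ and in $1/\epsilon$.

## Conclusion

For reward-independent linear encodings, the worst-case base of SPC state augmentation is exactly 2. At a fixed discount factor, approximation separates the atomic constraints: the price of mandatory states is bounded in terms of the horizon alone, while the price of precedence keeps growing with $m$. Our hard instances rely on random transitions. We have not determined the prices for deterministic dynamics or for semidefinite encodings.

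## Complementary Proofs

### Proof of Lemma 1

A valid policy has a positive-probability finite history that visits every mandatory state. Number these states by their first visits in that history. For $i\le j$, the policy's continuation from the first visit to $v_i$ shows that $v_i\preceq v_j$.

Now take any such numbering, and let $v_j$ be the first unvisited mandatory state. If $s'\preceq v_j$, then $s'$ is not forbidden. Concatenating the policies for $s'\preceq v_j\preceq\dots\preceq v_m$, and continuing the last one forever, gives a witness for the new configuration.

Conversely, suppose the move to $s'$ is clean and its configuration is viable. If $s'\ne v_j$, a witness shows $s'\preceq v_j$. If $s'=v_j$, use $v_j\preceq v_j$. ∎

### Proof of Theorem 2

Every positive-probability history of a valid policy is clean, and the policy's continuation witnesses its configuration. Hence valid policies use only safe actions. The same argument applied to a witness shows that every viable configuration has a safe action. The viable configurations and safe actions therefore form an unconstrained MDP $K^\times$, with at most $2^m|K|$ state-action pairs.

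Following any policy of $K^\times$ for $t$ steps and then switching to a witness gives a valid policy. The switch changes the value by at most $2\gamma^t/(1-\gamma)$. Letting $t\to\infty$ shows that $K^\times$ has optimal value $V_R^*$. Its occupancy LP is thus a $0$-compilation. Forbidden-state constraints remain open in every clean history, so they contribute no factor. This proves the general bound, part 1, and part 2 for $m\le H+1$.

For the remaining cases, suppose a deterministic automaton reads the state sequence and has $J$ running states and a stop state. Suppose also that, along histories of $K^\times$:

- it does not stop before time $H$;
- until it stops, its state and the current MDP state determine the safe actions.

Form the MDP on the pairs of MDP and running automaton states that occur, with safe actions, ending all rewards when the automaton stops. Its occupancy LP needs no variable for the stop state, so it has at most $J|K|$ inequalities. Valid policies restrict to this MDP, and its policies extend to $K^\times$. Either operation changes the value by at most $\gamma^H/(1-\gamma)\le\epsilon$. The LP is therefore an $\epsilon$-compilation.

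For part 2, record which of $v_1,\dots,v_{H+1}$ have been visited, and stop once all have. Lemma 1 supplies the safe actions.

For part 3, call a state a *trigger* if it is mandatory or is the first state of a precedence constraint. There are at most $m$ triggers, and the visited triggers determine the open constraints of a clean history. Record them, and stop when there are more than $H$.

In both cases, stopping takes $H+1$ distinct visits, so it cannot occur before time $H$. ∎

### Proof of Theorem 3

Repeatedly delete forbidden states, actions that can lead to deleted states, and states with no remaining action. On what is left, $\preceq$ is almost-sure reachability, which is transitive and computable in polynomial time (Baier and Katoen 2008). So the sorting takes polynomial time.

Before time $H$, the stored bits identify the first unvisited mandatory state, if there is one, and Lemma 1 gives the safe actions. If there is none, the safe actions are the undeleted ones. Backward induction therefore computes the optimal $H$-step value of $K^\times$ in the stated time. This value is within $\epsilon$ of $V_R^*$.

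The configuration at time $H$ is viable, so step 4 produces a valid policy. Its rewards from time $H$ on contribute at least $-\epsilon$. ∎

### Proof of Lemma 2

*Precedence.* Put $C=-\sum_{t<h}\gamma^t$. The policy $\pi_x$ is valid and declares at time $h+1$, so it has the stated value.

Consider any valid policy. A run with more than $h$ moves to keys has return at most $C-\gamma^h\le C-\lambda$. Otherwise, condition on a sequence of at most $h$ moves after which the policy goes to the audit. Every audit state has positive probability, and validity forces every declared key to have been visited. Each block thus contains at least $r$ visited keys. It follows that there were exactly $h$ moves, that the visited keys form an assignment $x$, and that the declaration is $x_e$. The conditional value is $C-\lambda\Phi(x)$. Since $\Phi\le1$, the formula for $V_R^*$ follows.

*Mandatory states.* Put

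$$\tau=bd+2,\qquad \sigma=\tau-h,\qquad \Lambda=\gamma^\sigma\kappa=\gamma^\tau/(2h).$$

Define the *excess* of a run as its discounted cost (the negative of its return) minus $\frac12\sum_{t<\tau}\gamma^t$. The policy $\pi_x$ is valid, declares at time $\sigma$, and quits at time $\tau$. Its expected excess is

$$\Lambda\big(\gamma+(1-\gamma)\Phi(x)\big)\le\Lambda .$$

This gives the stated value, with $C=-\frac12\sum_{t<\tau}\gamma^t-\gamma\Lambda$.

Almost every run of a valid policy visits $s_0$, all keys, $c$, and an audit state before entering the sink. These are $\tau+1$ distinct states, so the run cannot quit before time $\tau$. If it repeats a key, it cannot quit before time $\tau+1$, which costs a further $\gamma^\tau/2=h\Lambda$. Its excess is therefore at least its first discounted fee, plus $h\Lambda$ if it repeats a key.

Condition on the history up to the first visit to $c$. If that history repeats a key, the excess is at least $\Lambda$. Otherwise there are three cases.

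- *More than $h$ keys are unvisited.* The first declaration occurs by time $\sigma-1$. Its discounted fee is at least $\gamma^{\sigma-1}\kappa\gamma=\Lambda$.
- *At most $h$ keys are unvisited, and some block has fewer than $r$ of them.* The audit includes this block with probability $q/d$. Any declaration then contains a visited key, which is drawn with probability $1/(qr)$. The expected excess is at least $h\Lambda/(dr)=\Lambda$.
- *Every block has exactly $r$ unvisited keys.* These form an assignment $x$, and the declaration occurs at time $\sigma$. Declaring $x_e$ incurs the same discounted fee as $\pi_x$, which is at most $\Lambda$. Any other declaration contains a visited key and gives expected excess at least $h\Lambda/(qr)\ge\Lambda$.

In every case, the conditional expected excess is at least that of some $\pi_x$. ∎

### Proof of Lemma 3

Write $M$ as a sum of $N$ nonnegative rank-one matrices, and put $\zeta=\log(4N)/d$. We write $\mathrm{Ent}$ for Shannon entropy.

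*Step 1: choose one term.* Let $\Omega_0$ be the set of pairs with no hit, and let $\Omega_i$ be the set whose only hit is $i$. Each of these sets has size $(D2^{D-1})^d$. For each term, let $\rho$ be its average over $\Omega_0$ and $\nu$ its average over $\Omega_1\cup\dots\cup\Omega_d$.

The $\rho$'s sum to at least 1, and the $\nu$'s to at most $\eta$. Terms with $\rho<1/(2N)$ contribute less than $1/2$ to the first sum. Terms with $\nu>2\eta\rho$ contribute at most $1/2$ to it. So some term $G(x,y)=\alpha(x)\beta(y)$ has $\rho\ge1/(2N)$ and $\nu\le2\eta\rho$.

Draw $(X,Y)\in\Omega_0$ with probability proportional to $G$. Since $G\le2$ on $\Omega_0$, no point has probability above $4N/|\Omega_0|$. Hence

$$\mathrm{Ent}(X,Y)\ge d(\log D+D-1-\zeta).$$

Let $Z_i=(X_{<i},Y_{>i})$. We have $\mathrm{Ent}(Y)\le dD$ and $\mathrm{Ent}(X)\le d\log D$. By the chain rule, and because conditioning does not increase entropy,

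$$\sum_i\mathrm{Ent}(X_i\mid Z_i)\ge\mathrm{Ent}(X\mid Y)\ge d(\log D-1-\zeta),\tag{1}$$

$$\sum_i\mathrm{Ent}(Y_i\mid Z_i)\ge\mathrm{Ent}(Y\mid X)\ge d(D-1-\zeta).\tag{2}$$

*Step 2: isolate one block.* Fix $i$ and a positive-probability value $z$ of $Z_i$. Set $x_i=u$ and $y_i=v$, and sum $G$ over all $x_{>i}$ and $y_{<i}$ that create no hit outside $i$. Given $z$, the restrictions on $x_{>i}$ and on $y_{<i}$ are separate. The sum therefore factors as $\alpha_z(u)\beta_z(v)$.

Given $Z_i=z$, the law of $(X_i,Y_i)$ is proportional to $\alpha_z(u)\beta_z(v)\mathbf 1[u\notin v]$. Define

$$t=\frac{\sum_{(u,v):\,u\in v}\alpha_z(u)\beta_z(v)}{\sum_{(u,v):\,u\notin v}\alpha_z(u)\beta_z(v)}.$$

The denominator equals $\rho|\Omega_0|\Pr(Z_i=z)$, and the numerators sum over $z$ to at most $\sum_{\Omega_i}G$. Averaging over uniform $i$ and over $Z_i$ gives

$$\mathbb E\,t\le\nu/\rho\le2\eta.\tag{3}$$

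*Step 3: bound the entropy in that block.* Keep $i$ and $z$ fixed, and condition throughout on $Z_i=z$. Rescale $\alpha_z$ and $\beta_z$ to probability vectors. Their product gives mass $t/(1+t)$ to the event $u\in v$. The marginals of $X_i$ and $Y_i$ are pointwise at most $(1+t)\alpha_z$ and $(1+t)\beta_z$. With $p(u)=\Pr(u\in Y_i)$, it follows that

$$\mathbb E\,p(X_i)\le\min\{1,t(1+t)\}\le2t.$$

Let $L=\{u:p(u)\le1/4\}$. Markov's inequality gives $\Pr(X_i\notin L)\le8t$.

Put $\Delta=D-\mathrm{Ent}(Y_i\mid Z_i=z)$. For $u\in L$, the bit $\mathbf 1[u\in Y_i]$ has entropy below $5/6$. Subadditivity over the $D$ bits of $Y_i$ gives $|L|\le6\Delta$. Revealing first whether $X_i\in L$, we obtain

$$\mathrm{Ent}(X_i\mid Z_i=z)\le1+\log(1+6\Delta)+8t\log D.$$

*Step 4: average.* By (2), $\mathbb E\Delta\le1+\zeta$. Using (1), (3), and concavity of the logarithm,

$$\log D-1-\zeta\le1+\log(7+6\zeta)+16\eta\log D.$$

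If $\zeta\le\log D$, then $7+6\zeta\le13\log D$, and so

$$\zeta\ge(1-16\eta)\log D-\log(52\log D).$$

If $\zeta>\log D$, this inequality is immediate. It is equivalent to the claim. ∎

### Proof of Theorem 4

Take $q=2$ in either skeleton, and identify each block's values with $[D]$. Given $y$, write $\chi_i=\mathbf 1[u_i\in y_i]$ and choose

$$\varphi_{\{i,j\}}(u)=\frac{d+1-\frac d2(\chi_i+\chi_j)+d(d-1)\chi_i\chi_j}{d^2}.$$

The possible numerators are $d+1$, $d/2+1$, and $d^2-d+1$, all in $[0,d^2]$. Call the resulting reward function $R_y$.

If $(x,y)$ has $n$ hits, averaging over pairs gives $\Phi(x)=(d+(n-1)^2)/d^2$. With $C'=C-\lambda/d$, Lemma 2 yields

$$V_{R_y}^*\le C',\qquad V_{R_y}^{\pi_x}=C'-\lambda(n-1)^2/d^2.$$

Given an $\epsilon$-compilation of size $N$, set

$$M(x,y)=\frac{d^2}{\lambda}\big(C'+\epsilon-w_{R_y}(z_{\pi_x})\big),\qquad \eta=\frac{2\epsilon d^2}{\lambda}.$$

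Then $(n-1)^2\le M(x,y)\le(n-1)^2+\eta$. The affine function $C'+\epsilon-w_{R_y}$ is nonnegative on the nonempty polyhedron $Q$. By Farkas' lemma, on $Q$ it equals a nonnegative constant plus a nonnegative combination of the $N$ slack functions. Thus $M$ has nonnegative rank at most $N+1$, as in Yannakakis (1991). When $\eta\le1$, Lemma 3 gives

$$\log(N+1)\ge(1-16\eta)\,d\log D-d\log(52\log D)-2.\tag{4}$$

It remains to choose the parameters.

*Part 1.* Use $K_{\rm man}$ with $r=\lceil\log\ell\rceil$, $b=2r$, and $d=\lfloor(\ell-1)/b\rfloor$. Then $\ell-b\le bd\le\ell-1$ and $b-\log(b+1)\le\log D\le b$. In particular, $|K|=\ell^{O(1)}$. Also $\lambda\ge(1-\gamma)\gamma^{\ell+1}/\ell$, so $\eta\le2/\ell$. Now (4) gives

$$\log(N/|K|)\ge\ell-O(\ell\log\log\ell/\log\ell).$$

*Part 2.* For real $0<\ell\le m/2$, define

$$F(m,\ell)=\ell\log\frac m\ell+(m-\ell)\log\frac m{m-\ell}.$$

On this domain, $F$ is homogeneous of degree one, increasing in each argument, and concave in $\ell$. It lies between $\ell\log(m/\ell)$ and $3\ell\log(m/\ell)$. For integer arguments, the standard binomial estimates (MacWilliams and Sloane 1977, Chapter 10) give

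$$F(m,\ell)-\tfrac12\log(8\ell)\le\log\binom m\ell\le\log\binom m{\le\ell}\le F(m,\ell).\tag{5}$$

Write $F=F(m,\ell)$, and use $K_{\rm pre}$ with

$$r=\left\lceil\frac{\log m}{\log(m/\ell)}\right\rceil,\qquad d=\lfloor\ell/r\rfloor,\qquad b=\lfloor m/d\rfloor.$$

Then $r\le2+\log\ell$ and $b\ge2r$. Moreover, $\ell-r\le rd\le\ell$ and $m-d\le bd\le m$, where

$$\frac dm\le\frac{(\ell/m)\log(m/\ell)}{\log m}\le\frac1{\log m}.$$

Put $\theta=1-1/\log\ell$. For large $\ell$, we have $rd\ge\theta\ell$ and $bd\ge\theta m$. Monotonicity and homogeneity give

$$\theta F\le dF(b,r)\le F.$$

Since $r\le\ell/d\le2r$ and $\log m\le r\log(m/\ell)\le2\log m$, we also have

$$\log m\le F/d\le12\log m.$$

Applying (5) to $\binom br$ now gives $D\le m^{12}$ and $d\log D\ge\theta F-\frac d2\log(8r)$. Hence $|K|=m^{O(1)}$. Finally, $\lambda\ge\gamma^{\ell+1}$, so $\eta\le2/\ell$. By (4),

$$\log(N/|K|)\ge(1-32/\ell)\,\theta F-O(d\log\log m)-O(\log m).$$

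The first error term is $O(F\log\log m/\log m)$. The second is $O(F/d)=O(F\log\ell/\ell)$. Both are $O(F\log\log\ell/\log\ell)$, and (5) completes the proof. ∎

### Proof of Theorem 1

Theorem 2 gives the upper bounds. For $H\ge2$, minimality of $H$ gives $\epsilon<\gamma^{H-1}/(1-\gamma)$. So there is an integer $\ell_0=H-O_\gamma(\log H)$, with $\ell_0\le H$, such that the accuracy condition of Theorem 4 holds for every positive $\ell\le\ell_0$.

For mandatory states, take $\ell=\min(m,\ell_0)=(1-o(1))\min(m,H)$.

For precedence, take $\ell=\min(\lfloor m/2\rfloor,\ell_0)$, and let $\ell'=\min(m/2,H)=(1+o(1))\ell$. By (5), the identity $F(m,m/2)=m$, and concavity,

$$\log\binom m{\le H}\le F(m,\ell')\le\frac{\ell'}{\ell}F(m,\ell)=(1+o(1))\log\binom m{\le\ell}.$$

Theorem 4 now gives both lower bounds. ∎

### Proof of Theorem 5

Fix $q\ge3$ and a $q$-CNF formula on $n$ variables, with $n$ large. Take $r=\lceil\log n\rceil$, $b=2r$, and $d=\lceil n/\lfloor\log D\rfloor\rceil$. Then $bd=(1+o(1))n$.

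Split the variables into $d$ groups of at most $\lfloor\log D\rfloor$ each. Map the values of block $i$ onto the truth assignments of group $i$. Set $\varphi_e(u)=1$ if $u$ falsifies a clause whose variables all lie in the groups of $e$, and set $\varphi_e(u)=0$ otherwise.

Every clause is covered by some $e$. Hence $\min\Phi=0$ if the formula is satisfiable, and $\min\Phi\ge d^{-q}$ if it is not. By Lemma 2, approximating $V_R^*$ within $\epsilon=\lambda d^{-q}/3$ decides satisfiability, using either skeleton.

The instance can be built in time $n^{O(q)}$. It has $m\le bd+1$ and $H\le bd+O_{\gamma,q}(\log n)$. The proposed algorithm would therefore solve $q$-SAT in time $2^{(1-\delta+o(1))n}$ for every fixed $q$, contradicting SETH. ∎
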